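# Hessian-barrier stationarity without self-concordance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hessian-barrier methods measure stationarity by the norm of the gradient in the metric $\nabla^2h$ of a kernel $h$. Their complexity bounds depend on how fast this metric varies, through self-concordance constants and eigenvalue bounds. We ask how many first-order queries are needed when nothing is assumed about this variation. Let $\Delta$ be the initial optimality gap. If $Lh-f$ is convex and $h$ is any $C^2$ barrier with positive definite Hessian in dimension $n$, a randomized method finds an $\varepsilon$-stationary point with $O(1+nL\Delta/\varepsilon^2)$ expected queries. The factor $n$ is optimal up to $n^{o(1)}$, and deterministic methods admit no bound that is uniform in the kernel, even for $n=1$. Both lower bounds hold for generalized self-concordant kernels of any order $\nu\in(3,4]$. If $Lh+f$ is convex as well, then $O(1+L\Delta/\varepsilon^2+\log n)$ queries suffice, and the kernel need only be of Legendre type.

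## 1 Introduction

We study the problem
$$f^*=\inf\{f(x):x\in\mathcal C,\ Ax=b\},\tag{P}$$
where $\mathcal C$ is open and convex, and $f\in C^1(\mathcal C)$ may be non-convex and singular at the boundary. Estimation with $L^p$ penalties is a standard example. Relative smoothness [1, 2, 17] replaces Lipschitz continuity of $\nabla f$ by convexity of $Lh-f$ for a kernel $h$. The same kernel provides an affine invariant criticality measure: the norm $\chi(x)$ of the gradient in the Riemannian metric $\nabla^2h$.

Dvurechensky, Staudigl and Uribe [7] analyze a Hessian-barrier algorithm (HBA) in this setting, for generalized self-concordant kernels [20] of order $\nu\in(2,4]$. They point out that for $\nu\ne3$ their estimates contain the extreme eigenvalues $\sigma_h,\tau_h$ of $\nabla^2h$ on a level set. Neither these numbers nor the self-concordance constant enter the statement of the problem. This suggests a question.

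> *Can one reach $\chi(x)\le\varepsilon$ with a number of queries that does not depend on the kernel? If so, what does self-concordance buy?*

We show that the answer to the first question is yes. Under the smoothness assumption of [7], standard self-concordance buys determinism and independence of the dimension. Generalized self-concordance of order $\nu>3$ by itself buys neither.

### 1.1 Our Approach

A mirror step controls the gradient in a metric averaged along the step. For a general kernel this average says little about the metric at a prescribed point. We therefore choose the point at random, from a distribution adapted to $h$, and bound the mean square of the gradients of convex functions by their oscillation.

Under one-sided smoothness the distribution comes from a stopped random walk. Under two-sided smoothness it comes from one perturbed mirror step. Our randomized lower bound uses the standard barrier of a cone of sums of squares.

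### 1.2 Available complexity results

*Smooth, non-convex.* For the Euclidean kernel, the $O(L\Delta/\varepsilon^2)$ bound of gradient descent is optimal [4]. Zhou, Liu and Suzuki [23] prove this for randomized methods in every dimension $n\ge7$.

*Self-concordant kernels.* Besides [7], bounds of order $\varepsilon^{-2}$ for approximate KKT points are known on cones [5] and on general convex sets [6]. They rely on the stability of $\nabla^2h$ on Dikin ellipsoids.

*General kernels.* Bregman gradient methods control divergences between iterates [2] or the forward-backward envelope [9]. Zhang [21] shows that Bregman residuals can be far smaller than the Euclidean gradient norm, and introduces a kernel conditioning assumption. Closest to our question, Elshiaty and Petra [8] interpret the decrease of mirror descent as an averaged Riemannian gradient norm. They pass to the actual norm when the metric does not shrink too much along the step. We know of no earlier bound for $\chi$ that is uniform over kernels.

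*Non-smooth, non-convex.* Randomization gives dimension-free bounds for Goldstein stationarity [22], whereas deterministic methods can need exponentially many queries in the dimension [13]. That notion averages gradients over a neighborhood. Ours concerns the gradient at a single point.

### 1.3 Our Contribution

1. For every barrier kernel, one-sided smoothness permits $O(1+nL\Delta/\varepsilon^2)$ expected queries (Theorem 5.1).
2. For every Legendre kernel with continuous positive definite Hessian, including the entropy, two-sided smoothness permits $O(1+L\Delta/\varepsilon^2+\log n)$ queries (Theorem 5.3). For large $L\Delta/\varepsilon^2$, this is optimal whenever $7\le n\le2^{L\Delta/\varepsilon^2}$.
3. Under one-sided smoothness, the deterministic complexity is unbounded over kernels in every dimension (Theorem 5.4).
4. Under one-sided smoothness, randomized methods need $n^{1-o(1)}L\Delta/\varepsilon^2$ queries (Theorem 5.5). The two usual definitions of relative smoothness thus differ in complexity by almost a factor $n$.

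All bounds count queries to $f$. Computations with the known kernel are not counted.

Section 2 fixes the setting. Section 3 constructs the two random steps, and Section 4 states the algorithms. Section 5 contains the complexity results. The hard instances are built in the appendices.

*Notation.* We write $H(x)=\nabla^2h(x)$, $\|v\|_x=\langle H(x)v,v\rangle^{1/2}$ and $\|g\|_x^*=\langle H(x)^{-1}g,g\rangle^{1/2}$. For differentiable $\phi$, let $D_\phi(w,x)=\phi(w)-\phi(x)-\langle\nabla\phi(x),w-x\rangle$.

## 2 Setup and preliminaries

### 2.1 Kernels

**Definition 2.1.** A *kernel* on a nonempty open convex set $\mathcal C\subseteq\mathbb R^n$ is a function $h\in C^2(\mathcal C)$ with $H\succ0$, such that $\|\nabla h(x_j)\|_2\to\infty$ whenever $x_j$ converges to a boundary point. It is a *barrier kernel* if also $h(x_j)\to\infty$ along such sequences.

For bounded $\mathcal C$, the class $\mathcal F_{M,\nu}(\mathcal C)$ of [7] consists of the $C^3$ barrier kernels with
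$$|D^3h(x)[v,u,u]|\le M\|u\|_x^2\,\|v\|_x^{\nu-2}\,\|v\|_2^{3-\nu}.\tag{2.1}$$
Standard self-concordance is the case $M=2$, $\nu=3$.

For a kernel $h$ and $x\in\mathcal C$, define
$$R_x(r)=\sup_{w\in\mathcal C}\{\langle r,w-x\rangle-D_h(w,x)\},\qquad\Omega_x=\operatorname{int}\operatorname{dom}R_x .$$
We use the following consequences of Legendre duality [19, §26]. The function $R_x$ is closed, convex and nonnegative. It vanishes only at $0$, and $0\in\Omega_x$. Hence $R_x(r)<\infty$ implies $\lambda r\in\Omega_x$ for $0\le\lambda<1$.

For $r\in\Omega_x$, the supremum is attained at $T_x(r):=\nabla h^*(\nabla h(x)+r)$, and $T_x:\Omega_x\to\mathcal C$ is a $C^1$ diffeomorphism. With $z=T_x(r)$,
$$\nabla R_x(r)=z-x,\qquad\nabla^2R_x(r)=H(z)^{-1},\qquad R_x(r)=D_h(x,z),\tag{2.2}$$
$$D_h(w,x)-\langle r,w-x\rangle=D_h(w,z)-R_x(r)\qquad\forall w\in\mathcal C.\tag{2.3}$$

A closed convex function with a unique minimizer has compact sublevel sets. So $\{R_x\le\delta\}$ is a convex body for $\delta>0$. For a barrier kernel, $\{D_h(\cdot,x)\le\delta\}$ is a compact subset of $\mathcal C$.

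**Lemma 2.2.** Let $\phi\in C^1(\mathcal C)$ be bounded below, let $\ell h-\phi$ be convex, and let $\ell'>\ell>0$. Then $x^+=T_x(-\nabla\phi(x)/\ell')$ is well defined, and for all $w\in\mathcal C$,
$$\begin{aligned}\phi(w)&\le\phi(x)+\langle\nabla\phi(x),w-x\rangle+\ell'D_h(w,x)\\&=\phi(x)-\ell'R_x(-\nabla\phi(x)/\ell')+\ell'D_h(w,x^+).\end{aligned}\tag{2.4}$$

*Proof.* The inequality $D_\phi\le\ell D_h$ gives $\ell R_x(-\nabla\phi(x)/\ell)\le\phi(x)-\inf\phi<\infty$. Thus $-\nabla\phi(x)/\ell'\in\Omega_x$, and (2.3) applies. ∎

### 2.2 The minimization problem

The criticality measure of [7], minimized over the multiplier, is
$$\min_y\|\nabla f(x)-A^\top y\|_x^*=\sup\{\langle\nabla f(x),v\rangle:Av=0,\ \|v\|_x\le1\}.$$
This is the local norm of the gradient of $f$ restricted to $\{Ax=b\}$. Kernels restrict to kernels [19, Lemma 26.2], and barrier kernels to barrier kernels. We therefore drop the equality constraints and let $n$ be the dimension of the feasible set. We call $x$ *$\varepsilon$-stationary* if
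$$\chi(x):=\|\nabla f(x)\|_x^*\le\varepsilon .$$

**Definition 2.3.** Given $x^0\in\mathcal C$, let $\mathcal P(h,L,\Delta)$ be the set of $f\in C^1(\mathcal C)$ such that $Lh-f$ is convex and $f(x^0)-f^*\le\Delta$. Let $\mathcal P^\pm(h,L,\Delta)$ be the subset on which $Lh+f$ is also convex.

The first class expresses the $L$-smoothness assumption of [7]. An algorithm knows $h,x^0,L,\Delta,\varepsilon$. A query at $x\in\mathcal C$ returns $f(x)$ and $\nabla f(x)$. Replacing $h$ by $ch$ replaces $L$ by $L/c$ and $\chi$ by $\chi/\sqrt c$, so we may normalize $L$.

## 3 The randomized steps

### 3.1 A stopped walk

Let $h$ be a barrier kernel, $x\in\mathcal C$ and $\eta>0$. Put $B=D_h(\cdot,x)$ and $S=\{B\le2\eta\}$. The *steps at $z$* are the $2n$ vectors $\xi=\pm\rho H(z)^{-1/2}e_i$. Choose $\rho>0$ so small that every step satisfies
$$z+\xi\in S,\qquad D_h(z+\xi,z)\le\rho^2\qquad\text{whenever }B(z)\le\eta.\tag{3.1}$$
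This is possible because $\{B\le\eta\}$ is a compact subset of $\operatorname{int}S$, and $H$ is uniformly continuous and uniformly positive definite on $S$.

Start at $z_0=x$. If $B(z_k)\le\eta$, obtain $z_{k+1}$ by adding a uniformly chosen step at $z_k$. Otherwise set $z_{k+1}=z_k$. Let $N=\lceil\eta/(4\rho^2)\rceil$, and let $\pi(x,\eta)$ be the law of $z_k$ for an independent uniform index $k\in\{0,\dots,N-1\}$.

This is a Dikin walk [12] without a Metropolis filter. Its limiting generator is a multiple of the linearized Monge–Ampère operator [3]. The analysis below uses the classical exponential estimate for bounded submartingales.

**Lemma 3.1.** Let $z\sim\pi(x,\eta)$. Then $z\in S$ and $\mathbb P(B(z)>\eta)\le1/4$. Moreover, let $G:\mathcal C\to\mathbb R$ be convex, with $0\le G\le a$ on $S$, and differentiable at the points of a Borel set $E\subseteq\{B\le\eta\}$. Then
$$\mathbb E\big[\mathbf 1_E(z)\,\|\nabla G(z)\|_z^{*2}\big]\le14\,na^2/\eta .$$

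*Proof.* The steps are centered, so (3.1) gives $\mathbb EB(z_k)\le k\rho^2\le\eta/4$ for $k<N$. Markov's inequality yields the first claim.

The function $W=\exp(G/a)$ is convex and takes values in $[1,e]$ on $S$. Hence $W(z_k)$ is a submartingale. If $z_k\in E$, the gradient inequality for $G$ gives
$$\begin{aligned}\mathbb E[W(z_{k+1})\mid z_k]&\ge\frac{W(z_k)}n\sum_{i=1}^n\cosh\frac{\rho\langle\nabla G(z_k),H(z_k)^{-1/2}e_i\rangle}{a}\\&\ge W(z_k)+\frac{\rho^2}{2na^2}\|\nabla G(z_k)\|_{z_k}^{*2}.\end{aligned}$$
Summing over $k<N$ bounds the required expectation by $2(e-1)na^2/(N\rho^2)\le14na^2/\eta$. ∎

### 3.2 A perturbed mirror step

Now let $h$ be any kernel, and suppose that $h\pm f$ are convex. Fix $y\in\mathcal C$ and $s>0$. Put $g=\nabla f(y)$, and assume $\delta:=R_y(-sg)<\infty$. Draw $\zeta$ uniformly from $Z=\{R_y\le\delta\}$ and, independently, $U$ uniformly from $[1,2]$. The *perturbed mirror step from $y$ with size $s$* is
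$$z=T_y(r),\qquad r=(\zeta-Usg)/6.\tag{3.2}$$
If $\delta=0$, then $g=0$ and we set $z=y$. The random length $U$ plays the same role as sampling on a segment in [22].

**Lemma 3.2.** The point (3.2) is well defined, satisfies $D_h(z,y)\le\delta$, and
$$\big(\mathbb E\chi(z)^2\big)^{1/2}\le\big(6/s+5\sqrt n\big)\sqrt\delta .$$

*Proof.* Assume $\delta>0$ and write $R=R_y$. Since $0,\zeta,-sg\in Z$, we have $(\zeta-usg)/6\in\frac{1+u}6Z\subset\Omega_y$ for $u\in[0,3]$. In particular $2r\in Z$. By (2.2), (2.3) and convexity,
$$D_h(z,y)=\langle r,\nabla R(r)\rangle-R(r)\le R(2r)\le\delta,\qquad D_h(y,z)=R(r)\le\delta .$$

*The old gradient.* Fix $\zeta$ and put $\varphi(u)=R((\zeta-usg)/6)$. This function is convex, and $0\le\varphi(u)\le(1+u)\delta/6$ on $[0,3]$. Therefore
$$\int_1^2\varphi''=\varphi'(2)-\varphi'(1)\le\varphi(3)+\varphi(0)\le\delta .$$
By (2.2), $\varphi''(U)=(s/6)^2\|g\|_z^{*2}$. Hence
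$$\mathbb E\|g\|_z^{*2}\le36\,\delta/s^2.\tag{3.3}$$

*The change in the gradient.* Let $G$ be either of the functions $G_\pm=D_{h\pm f}(\cdot,y)$. Both $G$ and $2h-G$ are convex. So $\nabla G$ is locally Lipschitz, $D_G\le2D_h$, and $0\le G\le2D_h(\cdot,y)$. Since $G(y)=0$, convexity gives, for every $w\in\mathcal C$,
$$\langle\nabla G(z),w-y\rangle\le G(w)+D_G(y,z)\le2D_h(w,y)+2\delta .$$
This says that $\nabla G(z)\in2Z$. As $0\le G(z)\le2\delta$, the vector field $F(r)=G(T_y(r))\nabla G(T_y(r))$ takes values in $4\delta Z$ for all $r$ occurring in (3.2).

Fix $U$. Then $r$ is uniform on a translate $Y$ of $Z/6$. The field $F$ is Lipschitz on $Y$, and almost everywhere
$$\operatorname{div}F=\operatorname{tr}\big[(\nabla G\nabla G^\top+G\nabla^2G)(z)\,H(z)^{-1}\big]\ge\|\nabla G(z)\|_z^{*2}.$$
Let $\omega$ be the outer unit normal of $Y$, and let $\sigma$ be the support function of $Z/6$. The divergence theorem gives
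$$\int_Y\operatorname{div}F=\int_{\partial Y}\langle F,\omega\rangle\le24\delta\int_{\partial Y}\sigma(\omega)=24\,\delta\,n\operatorname{vol}Y.$$
The last equality is the divergence theorem for the identity field on $Z/6$. Thus $\mathbb E\|\nabla G_\pm(z)\|_z^{*2}\le24n\delta$.

Finally, $\nabla f(z)=g+\frac12(\nabla G_+(z)-\nabla G_-(z))$. Minkowski's inequality and (3.3) complete the proof. ∎

## 4 The algorithms

### 4.1 One-sided smoothness

Normalize $L=1/2$. A query at $z$ determines
$$z^+=T_z(-\nabla f(z)),\qquad v(z)=f(z)-R_z(-\nabla f(z)).$$
By Lemma 2.2 with $\ell'=1$,
$$f\le v(z)+D_h(\cdot,z^+),\qquad f^*\le v(z)\le f(z).\tag{4.1}$$
The algorithm keeps one such majorant and samples near its minimizer.

> **Algorithm 1.** Set $\eta=\varepsilon^2/(1400n)$. Query $x^0$ and set $(x,v)=((x^0)^+,v(x^0))$. Repeat:
> 1. Draw $z\sim\pi(x,\eta)$ and query it.
> 2. If $\chi(z)\le\varepsilon$, return $z$.
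> 3. If $v(z)\le v-\eta$, set $(x,v)=(z^+,v(z))$.

The length of the walk depends on the kernel, but the walk makes no queries to $f$.

### 4.2 Two-sided smoothness

Normalize $L=1$. To remove $n$ from Lemma 3.2, we need a point with $R_y(-s\nabla f(y))=O(s^2\varepsilon^2)$ for $s$ of order $n^{-1/2}$. Running mirror descent with so small a step would lose a factor $\sqrt n$ in the bound. Instead we take long steps, and then solve one proximal subproblem with a random parameter.

> **Algorithm 2.** Set $\eta=\varepsilon^2/2200$, $k=\lceil\sqrt n\rceil$, $s=1/(6k)$ and $N=\lceil2\log_2(1/s)\rceil$.
> 1. Start at $x=x^0$. While $R_x(-\nabla f(x)/2)>\eta$, replace $x$ by $T_x(-\nabla f(x)/2)$.
> 2. Draw $t$ uniformly from $\{s,2s,\dots,ks\}$, and let $\Psi_t=t(f-f(x))+D_h(\cdot,x)$. Set $y^0=x$ and $y^{i+1}=T_{y^i}(-\frac23\nabla\Psi_t(y^i))$ for $i=0,\dots,N$.
> 3. Return the perturbed mirror step from $y=y^{N+1}$ with size $s/2$.

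Apart from mirror steps and two scalar draws, this method needs one uniform sample from a convex body.

## 5 Complexity analysis

### 5.1 Upper bounds

**Theorem 5.1.** Let $h$ be a barrier kernel and $f\in\mathcal P(h,L,\Delta)$. After normalization, Algorithm 1 almost surely returns a point $z$ with $\chi(z)\le\varepsilon$ and $f(z)\le f(x^0)+\varepsilon^2/L$. Its expected number of queries is at most
$$3+5600\,nL\Delta/\varepsilon^2 .$$

*Proof.* Let $L=1/2$, and consider a round with state $(x,v)$. Put $B=D_h(\cdot,x)$ and $G=v+B-f$. The function $G$ is convex, and it is nonnegative by (4.1). By (2.4), its tangent plane at a point $z$ is
$$w\mapsto v-v(z)+B(w)-D_h(w,z^+).$$

Let $E=\{z:B(z)\le\eta,\ v(z)>v-\eta\}$. Let $\widehat G$ be the supremum of $0$ and the tangent planes of $G$ at the points of $E$. Then $\widehat G$ is convex and
$$0\le\widehat G\le\min\{G,\ B+\eta\}.$$
In particular $\widehat G\le3\eta$ on $S$. At each point of $E$, the function $\widehat G$ lies between $G$ and its tangent plane, so it is differentiable there with gradient $\nabla G$.

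On $E$ we thus have $\nabla f=\nabla B-\nabla\widehat G$. Apply Lemma 3.1 to $B$ with $a=2\eta$ and to $\widehat G$ with $a=3\eta$. By Minkowski's inequality,
$$\mathbb E[\mathbf 1_E(z)\chi(z)^2]\le14\cdot25\,n\eta=\varepsilon^2/4 .$$
Hence $\mathbb P(z\in E,\ \chi(z)>\varepsilon)\le1/4$. Also $\mathbb P(B(z)>\eta)\le1/4$. So, conditionally on the past, each round stops or updates the state with probability at least $1/2$.

By (4.1) there are at most $\Delta/\eta$ updates. The expected number of queries is therefore at most $1+2(\Delta/\eta+1)$. The output satisfies $f(z)\le v+B(z)\le f(x^0)+2\eta$. For general $L$, use the kernel $2Lh$ and the tolerance $\varepsilon/\sqrt{2L}$. ∎

The potential $F_\mu=f+\mu h$ of [7] is covered as well. If $h\ge h(x^0)-\mathtt c$, then $F_\mu\in\mathcal P(h,L+\mu,\Delta+\mu\mathtt c)$. This gives a counterpart of the stopping-time estimate of [7, §5.2] that involves none of $M,\nu,\sigma_h,\tau_h$.

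**Corollary 5.2.** In this situation, a point with $\|\nabla F_\mu(z)\|_z^*\le\varepsilon$ is found with at most $3+5600\,n(L+\mu)(\Delta+\mu\mathtt c)/\varepsilon^2$ expected queries.

*Remark.* The barrier property cannot be dropped from Theorem 5.1. For $h(x)=x\ln x$ on $(0,\infty)$, the nonnegative concave function $f(x)=2\sqrt x$ has $\chi\equiv1$.

**Theorem 5.3.** Let $h$ be any kernel and $f\in\mathcal P^\pm(h,L,\Delta)$. After normalization, Algorithm 2 makes at most
$$1100\,L\Delta/\varepsilon^2+\log_2n+11$$
gradient queries. Its output satisfies $\mathbb E\chi(z)^2\le\varepsilon^2$ and $\mathbb Ef(z)\le f(x^0)+\varepsilon^2/L$.

*Proof.* Let $L=1$. By Lemma 2.2 with $\ell'=2$, each move in step 1 decreases $f$ by more than $2\eta$. So step 1 uses at most $1+\Delta/(2\eta)$ queries. The other steps use $N+1\le\log_2n+10$ queries.

At the end of step 1, $\langle\nabla f(x),w-x\rangle\ge-2\eta-2D_h(w,x)$ for all $w$. Together with $D_f\ge-D_h$, this gives
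$$\Psi_t(w)\ge-2t\eta+(1-3t)D_h(w,x)\qquad(t\ge0).\tag{5.1}$$

*The random parameter.* The function $V(t)=\inf\Psi_t$ is concave on $[0,1/3]$, with $V(0)=0$ and $-2\eta/3\le V\le0$. Put $\Gamma(t)=2V(t)-V(t-s)-V(t+s)$. Telescoping and concavity give
$$\sum_{i=1}^k\Gamma(is)=V(s)+V(\tfrac16)-V(\tfrac16+s)\le6s\big(V(\tfrac16)-V(\tfrac13)\big)\le4s\eta .$$
Therefore
$$\mathbb E\Gamma(t)\le24s^2\eta.\tag{5.2}$$

*The inner iterations.* We follow the linear convergence argument of [17]. Since $t\le1/6$, we have $\frac56D_h\le D_{\Psi_t}\le\frac76D_h$. By Lemma 2.2 with $\ell'=3/2$, the iterates are well defined, and there are numbers $c_i$ with $\Psi_t(y^{i+1})\le c_i\le\Psi_t(y^i)\le0$ and
$$\Psi_t(w)\le c_i+\tfrac32D_h(w,y^{i+1})\le\Psi_t(w)+\tfrac23D_h(w,y^i).\tag{5.3}$$
Suppose $\Psi_t(w)<\Psi_t(y^N)$. Then $D_h(w,x)\le2\eta/3$ by (5.1). For $i<N$, (5.3) gives
$$0<\Psi_t(y^N)-\Psi_t(w)\le\tfrac23D_h(w,y^i)-\tfrac32D_h(w,y^{i+1}).$$
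So the divergences contract by the factor $4/9$, and $\Psi_t(y^N)-V(t)\le(4/9)^N\eta\le s^2\eta$. With $y=y^{N+1}$, (5.3) now yields
$$\Psi_t(w)\le V(t)+s^2\eta+\tfrac32D_h(w,y)\qquad\forall w\in\mathcal C.\tag{5.4}$$

*The last step.* Since $\Psi_t$ is affine in $t$, (5.4) implies
$$\begin{aligned}s(f(y)-f(w))&=\Psi_t(y)-\Psi_{t-s}(y)+\Psi_t(w)-\Psi_{t+s}(w)\\&\le\Gamma(t)+2s^2\eta+\tfrac32D_h(w,y).\end{aligned}$$
Also $-\langle\nabla f(y),w-y\rangle\le f(y)-f(w)+D_h(w,y)$, and $s\le1/2$. Hence
$$\delta:=R_y\big(-\tfrac s2\nabla f(y)\big)\le\Gamma(t)/2+s^2\eta .$$
By (5.2), $\mathbb E\delta\le13s^2\eta$. Lemma 3.2 and $s\sqrt n\le1/6$ give
$$\mathbb E\chi(z)^2\le13\,(12+5/6)^2\,\eta\le\varepsilon^2 .$$

Finally, (5.3) gives $t(f(z)-f(x))\le\Psi_t(z)\le\frac32D_h(z,y)\le\frac32\delta$. As $t\ge s$, we obtain $\mathbb Ef(z)\le f(x^0)+4\eta$. For general $L$, use the kernel $Lh$ and the tolerance $\varepsilon/\sqrt L$. ∎

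For the Euclidean kernel, [23, Corollary 8] gives absolute constants $c,c'>0$ with the following property. If $n\ge7$ and $\varepsilon\le c'\sqrt{L\Delta}$, then success with probability $1/2$ requires $cL\Delta/\varepsilon^2$ queries. In this range, Theorem 5.3 is therefore optimal up to a constant whenever $\log_2n\le L\Delta/\varepsilon^2$.

### 5.2 Lower bounds

An algorithm *succeeds within $N$ queries* if one of its first $N$ queries is $\varepsilon$-stationary. An output can always be appended as one more query.

Fix $L,\Delta,\varepsilon,M>0$ and $\nu\in(3,4]$. In both theorems, $\mathcal C\subset\mathbb R^n$ has diameter at most one, $x^0$ minimizes $h$, and the hard objectives have compact sublevel sets.

**Theorem 5.4.** For all $n,N\ge1$ there are $\mathcal C$ and $h\in\mathcal F_{M,\nu}(\mathcal C)$ such that no deterministic algorithm succeeds within $N$ queries on every $f\in\mathcal P(h,L,\Delta)$.

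**Theorem 5.5.** For all $n$ larger than an absolute constant, there are $\mathcal C$ and $h\in\mathcal F_{M,\nu}(\mathcal C)$ with the following property. If a randomized algorithm succeeds within $N$ queries with probability at least $1/2$ on every $f\in\mathcal P(h,L,\Delta)$, then
$$N\ge n\,e^{-4\sqrt{\ln n}}\;L\Delta/\varepsilon^2 .$$

The proofs are in Appendices A and B. Both use the following normalization.

**Lemma 5.6.** Let $\bar h$ be a standard self-concordant barrier kernel on a bounded set in $\mathbb R^{n_0}$, where $n_0\le n$, and take its minimizer as the initial point. Suppose $\Delta_0/\varepsilon_0^2\le L\Delta/\varepsilon^2$. Then there is $h\in\mathcal F_{M,\nu}(\mathcal C)$ as above such that finding $\varepsilon_0$-stationary points on $\mathcal P(\bar h,1,\Delta_0)$ reduces, query for query, to finding $\varepsilon$-stationary points on $\mathcal P(h,L,\Delta)$.

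*Proof.* Add $-\sum_i\ln(1-y_i^2)$, in $n-n_0$ new variables, to both the kernel and the objective. This preserves smoothness and the gap, and cannot decrease $\chi$.

Next multiply the objective by $\alpha=\varepsilon^2/(L\varepsilon_0^2)$ and the kernel by $\alpha/L$. The smoothness constant becomes $L$, the gap is at most $\Delta$, and $\chi$ is multiplied by $\varepsilon/\varepsilon_0$. The kernel now satisfies (2.1) with order $3$ and some constant $M_0$. Its Dikin ellipsoids lie in a bounded set, so $\|v\|_x\ge\sigma\|v\|_2$ for some $\sigma>0$ and all $x,v$.

Finally compose both functions with $x\mapsto x/\rho$. This preserves $L$, the gap, $\chi$ and $M_0$, and it replaces $\sigma$ by $\sigma/\rho$. Hence (2.1) holds with order $\nu$ and constant $M_0(\rho/\sigma)^{\nu-3}$. Take $\rho$ small. ∎

*Remark.* The threshold $\nu=3$ is sharp. For $\nu\in(2,3]$, the estimates of [7, §5.2] with $\mu=0$ show that one HBA step decreases $f$ by at least
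$$c_\nu\min\{\chi^2/L,\ \chi\,\sigma_h^{(3-\nu)/2}/M\}.$$
If $\operatorname{diam}\mathcal C\le1$, the Dikin inclusion [7, §2.2] gives $\sigma_h\ge((\nu-2)M/2)^{-2/(\nu-2)}$. For these orders HBA thus has a deterministic, dimension-free bound in terms of $M,\nu,L,\Delta,\varepsilon$.

For $\nu>3$, Theorem 5.4 shows that a further parameter such as $\tau_h$ is unavoidable. The hard kernels depend on the tolerance, so the lower bounds concern the worst case over the class. They do not contradict the bounds of [7] for a fixed instance.

## 6 Conclusion

Stationarity in a Hessian metric can be reached at the rate $\varepsilon^{-2}$ with no quantitative control of the metric. Under one-sided relative smoothness this requires randomization and costs a factor between $n^{1-o(1)}$ and $n$. Under two-sided smoothness it costs at most an additive $\log n$.

Three questions remain open: whether the $n^{o(1)}$ gap can be closed, whether the term $\log n$ is necessary, and whether Theorem 5.3 has a deterministic version.

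## Appendix A. Proof of Theorem 5.4

For $E>1$, let $h(x)=-\ln x-E^2\ln(1-x)$ on $(0,1)$. This kernel is standard self-concordant. We use objectives $f=h+2E\psi$, where $\psi$ is concave, increasing and $C^1$. Then $h-f$ is convex. Wherever $\psi'(x)=1/x$,
$$f'(x)=\frac{2E-1}x+\frac{E^2}{1-x}>E\Big(\frac1x+\frac E{1-x}\Big)\ge E\sqrt{h''(x)},$$
so $\chi(x)>E$.

An adversary marks $x^0$ with the value $a(x^0)=0$. It marks each new query $x$ with a value $a(x)$, and answers as if $\psi(x)=a(x)$ and $\psi'(x)=1/x$. After $k$ queries it maintains, for all neighboring marked points $x<x'$,
$$\min\{d,2^{N-k}\}\le a(x')-a(x)\le d,\qquad d=\ln(x'/x).\tag{A.1}$$

A query outside the range of the marked points creates one new interval, which receives the increment $\min\{d,2^N\}$. A query between two marked points splits $d=d_1+d_2$. The old increment can be split so as to preserve (A.1), because
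$$\min\{d_1,\rho/2\}+\min\{d_2,\rho/2\}\le\min\{d,\rho\}.$$
After $N$ queries, the marked values lie in an interval of length $N2^N$.

By (A.1), neighboring points satisfy $1-e^{-d}<a(x')-a(x)<e^d-1$. Equivalently,
$$\frac1{x'}<\frac{a(x')-a(x)}{x'-x}<\frac1x .$$
So there is a continuous decreasing function $\psi'$ on $[x,x']$ with end values $1/x$ and $1/x'$ and with integral $a(x')-a(x)$. Extend $\psi$ by its tangents beyond the extreme marked points. On the left it drops by at most $1$.

The resulting $\psi$ is bounded, concave, increasing and $C^1$, and it is consistent with all answers. Since $x^0$ minimizes $h$,
$$f(x^0)-f^*\le\Delta_0:=2E(N2^N+1).$$
No query is $\varepsilon_0$-stationary for $\varepsilon_0=E$. As $\Delta_0/\varepsilon_0^2\to0$ when $E\to\infty$, Lemma 5.6 applies for large $E$. ∎

## Appendix B. Proof of Theorem 5.5

The objective hides a sequence of nested cubes, and each query reveals only a bounded number of them on average. Gradual revelation and local smoothing are standard devices in oracle lower bounds [4, 10, 14]. The specific feature here is that each cube adds only $n^{1+o(1)}$ to the optimality gap, while $\chi^2$ stays above $n^{2-o(1)}$.

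### B.1 The kernel

Fix integers $d,p\ge1$ with $m:=(p+1)^d>256$. Note that $m\le e^{dp}$. Let $\Pi_p$ be the space of real polynomials in $d$ variables of degree at most $p$ in each variable. Our decision variable $x$ is a polynomial in $\Pi_{2p}$, a space of dimension $n_0=(2p+1)^d$.

Let $\phi(\xi)\in\mathbb R^m$ list an orthonormal basis of $\Pi_p$ in $L^2([0,1]^d)$. For a linear functional $w$ on $\Pi_{2p}$, let $\Lambda(w)$ be the matrix obtained by applying $w$ to the entries of $\phi\phi^\top$. These entries span $\Pi_{2p}$, so $\Lambda$ is injective. The dual of the cone $\{\Lambda(w)\succeq0\}$ is the cone $\Sigma$ of sums of squares of elements of $\Pi_p$ [15, 18].

The conjugate barrier
$$h_0(x)=\sup_{\Lambda(w)\succ0}\{\ln\det\Lambda(w)-\langle w,x\rangle\}\tag{B.1}$$
is a standard self-concordant barrier kernel on $\operatorname{int}\Sigma$ [16, §2.4]. The supremum is attained at $w(x)=-\nabla h_0(x)$, and $\nabla^2h_0(x)^{-1}$ is the Hessian of $-\ln\det\Lambda$ at $w(x)$.

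Put $X=\Lambda(w(x))^{-1}$ and $P=X^{1/2}\phi$. The optimality condition in (B.1) and the Hessian formula read
$$\langle g,x\rangle=\operatorname{tr}(X\Lambda(g)),\qquad\langle g,\nabla^2h_0(x)^{-1}g\rangle=\|X^{1/2}\Lambda(g)X^{1/2}\|_F^2$$
for all functionals $g$. In particular $x(\xi)=\|P(\xi)\|_2^2$ and $\langle w(x),x\rangle=m$.

For a unit vector $u\in\mathbb R^m$, the nonnegative polynomial $q=\langle u,P\rangle^2$ satisfies $\langle g,q\rangle=u^\top X^{1/2}\Lambda(g)X^{1/2}u$. Consequently
$$\langle\nabla h_0(x),q\rangle=-1,\qquad\langle\nabla^2h_0(x)q,q\rangle\le1.\tag{B.2}$$

Let $a_0(x)$ be the mean of $x$ on $[0,1]^d$. Our kernel is
$$h=h_0-m^2\ln(1-a_0)\quad\text{on}\quad\mathcal C=\{x\in\operatorname{int}\Sigma:a_0(x)<1\}.$$
It is standard self-concordant. The set $\mathcal C$ is bounded, since $a_0$ is the $L^1$ norm on nonnegative polynomials.

### B.2 Three polynomial estimates

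**Lemma B.1.** Let $x=\|P\|_2^2\not\equiv0$, where $P$ has entries in $\Pi_p$. Let $Q$ be an axis-parallel cube of side $\lambda$, and let $s=\max_Qx$.

(a) The mean of $x$ on $Q$ is at least $s/m^2$.

(b) $\|P(\xi)-P(\xi')\|_2\le2dp^2\sqrt s\,\|\xi-\xi'\|_\infty/\lambda$ for $\xi,\xi'\in Q$.

(c) A uniform point $\xi\in Q$ satisfies $x(\xi)\ge e^{-8dp}s$ with probability at least $1/2$.

*Proof.* Rescale to $Q=[0,1]^d$. The square of the orthonormal Legendre polynomial of degree $k$ is at most $2k+1$. So the squares of the product basis sum to at most $m^2$, and Cauchy–Schwarz gives (a). Part (b) is Markov's inequality for derivatives of polynomials, applied in each variable to $\langle u,P\rangle$ for unit vectors $u$.

For (c), let $y\not\equiv0$ be a univariate polynomial of degree at most $2p$, with complex roots $\zeta_i$. For $t_0,t\in[0,1]$,
$$\frac{|y(t_0)|}{|y(t)|}\le\prod_i\Big(1+\frac1{|t-\zeta_i|}\Big).$$
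Moreover,
$$\int_0^1\ln\Big(1+\frac1{|t-\zeta_i|}\Big)dt\le2\int_0^{1/2}\ln\Big(1+\frac1t\Big)dt<2 .$$
Thus $\int_0^1\ln|y|\ge\ln|y(t_0)|-4p$. Start at a maximizer of $x$ and apply this to one coordinate at a time. We get $\mathbb E\ln(s/x(\xi))\le4dp$. The integrand is nonnegative, so (c) follows. ∎

### B.3 The random objective

Let $b=\lceil20dp^2e^{4dp}\rceil$, so that $\ln b\le9dp$. Set $Q_0=[0,1]^d$. Given $Q_j$, divide it into $b^d$ equal cubes and choose $Q_{j+1}$ uniformly among them. Write $a_j(x)$ and $s_j(x)$ for the mean and the maximum of $x$ on $Q_j$.

For an integer $K\ge1$ and levels $j=0,\dots,K$, define
$$\ell_j=\ln(a_j+a_{j+1})+2j,\qquad\psi(x)=\int_{[0,1]^{K+1}}\min_{0\le j\le K}\{\ell_j(x)+\theta_j\}\,d\theta,\qquad f=h+\frac m2\psi .$$
The function $\psi$ is concave, so $h-f$ is convex. It is $C^1$ because ties in the minimum have measure zero.

Call level $j$ *active* at $x$ if $\ell_j(x)\le1+\min_i\ell_i(x)$. Deleting inactive levels changes neither $\psi(x)$ nor $\nabla\psi(x)$. The latter is a convex combination of the active gradients $\nabla\ell_j(x)$.

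**Lemma B.2.** The function $f$ has compact sublevel sets, and $f(x^0)-f^*\le7Km(dp)^2$ at $x^0=\operatorname{argmin}h$.

*Proof.* The homothety from $Q_0$ onto $Q_j$ acts on $\Pi_p$ by substitution. In the monomial basis this map is triangular, with diagonal entries $b^{-j|\alpha|}$, and $\sum_\alpha|\alpha|=mdp/2$. If $A_j$ is its matrix in the basis $\phi$, then $\Lambda(a_j)=A_jA_j^\top$. Hence $\det\Lambda(a_j)=b^{-jmdp}$.

Put $c_0=m\ln m-m$. Taking $w=ma_j/a_j(x)$ in (B.1) gives
$$h_0+m\ln a_j\ge c_0-9jm(dp)^2.\tag{B.3}$$
Since $h\ge h_0$ and $\psi\ge\min_{j\le K}\ln a_j$, it follows that
$$2f=h+(h+m\psi)\ge h+c_0-9Km(dp)^2.\tag{B.4}$$
This proves compactness of the sublevel sets.

At $x^0$ we have $w(x^0)=m^2a_0/(1-a_0(x^0))$. The identity $\langle w(x^0),x^0\rangle=m$ then gives $a_0(x^0)=1/(m+1)$, and (B.3) is an equality at $x^0$ for $j=0$. In particular $h(x^0)\le h_0(x^0)+m$. By Lemma B.1(a), $\psi\le\ell_0+1\le\ln a_0+\ln(1+m^2)+1$. Therefore
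$$2f(x^0)\le h(x^0)+c_0+m(3+2dp).$$
Subtract (B.4) and use $h\ge h(x^0)$. ∎

### B.4 Queries before the last level

Call an index $i\ge1$ *flat* for $x$ if $s_i(x)\ge e^{-8dp}s_{i-1}(x)$. For a flat index, Lemma B.1(b) on $Q_{i-1}$ and the choice of $b$ give
$$\|P(\xi)-P(\xi')\|_2\le0.1\sqrt{s_i},\qquad\|P(\xi)\|_2\ge0.9\sqrt{s_i}\qquad(\xi,\xi'\in Q_i).\tag{B.5}$$

**Lemma B.3.** If $i$ is flat for $x$, then every level $j>i$ is inactive at $x$. Hence $f(x)$ and $\nabla f(x)$ are determined by $Q_0,\dots,Q_{i+1}$.

*Proof.* By (B.5), $0.81s_i\le a_j(x)\le s_i$ for all $j\ge i$. So $\ell_j(x)-\ell_i(x)\ge2+\ln0.81>1$ for $i<j\le K$. ∎

**Lemma B.4.** If level $K$ is inactive at $x$, then $\chi(x)>m/256$.

*Proof.* Let $j<K$ be active. Then $\ell_j\le\ell_{j+1}+1$, so
$$a_j+a_{j+1}\le e^3(a_{j+1}+a_{j+2})\le2e^3s_{j+1}.$$
Lemma B.1(a) gives $s_j\le2e^3m^2s_{j+1}\le e^{8dp}s_{j+1}$. Thus $j+1$ is flat.

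Fix $\xi^*\in Q_{K+1}$. By (B.5), $P(\xi^*)\neq0$. Put $u=P(\xi^*)/\|P(\xi^*)\|_2$ and $q=\langle u,P\rangle^2$. This direction $q$ does not depend on $j$. By (B.5), $q\ge0.64s_{j+1}$ on $Q_{j+1}$. Hence, for every active $j$,
$$\langle\nabla\ell_j(x),q\rangle=\frac{a_j(q)+a_{j+1}(q)}{a_j(x)+a_{j+1}(x)}\ge\frac{0.64}{2e^3}>\frac1{64}.$$
The same bound holds for $\langle\nabla\psi(x),q\rangle$.

Let $\beta=a_0(q)/(1-a_0(x))\ge0$. By (B.2), $\|q\|_x\le1+m\beta$. Using (B.2) again and $m>256$,
$$\langle\nabla f(x),q\rangle\ge-1+m^2\beta+\frac m{128}>\frac m{256}(1+m\beta)\ge\frac m{256}\|q\|_x .\qquad∎$$

### B.5 Counting queries

Fix the random seed of the algorithm. We define stopping times $J_0=0<J_1<\cdots$ for the sequence $(Q_j)$, such that the first $k$ answers are determined by $Q_0,\dots,Q_{J_k}$.

Given $J_{k-1}$, the query $x^k$ is determined by $Q_0,\dots,Q_{J_{k-1}}$. Let $i_k$ be the first index larger than $J_{k-1}$ that is flat for $x^k$, and set $J_k=i_k+1$. By Lemma B.3, $J_k$ has the required property.

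A uniform point of $Q_{i-1}$ lies in a uniformly chosen subcube. So, by Lemma B.1(c), each index $i>J_{k-1}$ is flat for $x^k$ with probability at least $1/2$, conditionally on $Q_0,\dots,Q_{i-1}$. Thus $\mathbb E(J_k-J_{k-1})\le3$, and
$$\mathbb P(J_N>K)\le3N/K .$$
If $J_N\le K$, then every $i_k$ with $k\le N$ is smaller than $K$. By Lemmas B.3 and B.4, none of the $N$ queries is then $\varepsilon_0$-stationary for $\varepsilon_0=m/256$. Averaging over the seed, success probability $1/2$ on every instance forces $N\ge K/6$.

It remains to choose the parameters. For large $n$, take
$$d=\lfloor\sqrt{\ln n}\rfloor,\qquad p=\lfloor(n^{1/d}-1)/2\rfloor .$$
Then $n_0\le n$, $m\ge n/3^d>256$, and
$$\frac m{(dp)^2}\ge\frac n{3^d\,d^2\,n^{2/d}}=n\,e^{-(2+\ln3+o(1))\sqrt{\ln n}}.$$
Set
$$\kappa=\frac{m}{7\cdot256^2(dp)^2}\cdot\frac{L\Delta}{\varepsilon^2}.$$
If $\kappa\ge1$, take $K=\lfloor\kappa\rfloor$. By Lemma B.2, Lemma 5.6 applies with $\Delta_0=7Km(dp)^2$, and gives $N\ge\kappa/12$. If $\kappa<1$, the same inequality follows from $N\ge1$. Since $2+\ln3<4$, the theorem holds for all $n$ above an absolute constant. ∎
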